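# An Information Bottleneck for Layer Separation Optimization with Frobenius Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ng and Gu train deep classifiers by alternating minimization of a layer separation loss whose penalty weights are products of squared Frobenius norms. They prove that this loss decreases. We show that, for tanh networks, their result cannot be strengthened to a polynomial-time training guarantee, even on a well-separated Gaussian mixture. Consider depth $L$, $J\gtrsim L\ln J$ classes, width $M\gtrsim J$, input dimension $d\asymp M\ln J$ and a sufficiently large polynomial sample. Start from a random orthogonal initialization with a small first layer and a zero output layer. If the first update lowers the loss by a constant, as an exact line search does, then with probability $0.99$ the test accuracy remains at most $2/\sqrt J$ for $d^{-22}(J/(CL))^{L-1}$ sweeps. From the same initialization, two steps of gradient descent reach accuracy $1-1/J$. The proof bounds the penalty weights from below by the information that the network must transmit. For convolutional networks with large feature maps, we prove a restriction on every data set: once the loss is a constant below what can be reached without the inputs, $k$ sweeps can appreciably move only the last $O(\log(kL))$ convolutional layers.

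## 1. Introduction

A deep classifier $\phi(\cdot;\theta)$ with $J$ classes is usually fitted to labeled samples $(x_n,y_n)$ by solving
$$
\min_\theta\ \frac1N\sum_{n=1}^N\ell(\phi(x_n;\theta),y_n),\qquad \ell(z,y)=\ln\sum_{j=1}^Je^{z_j}-z_y. \tag{1.1}
$$
Here $\phi$ may be a fully connected neural network (FNN) or a convolutional neural network (CNN).

The method of auxiliary coordinates [3] makes the hidden outputs independent variables and penalizes their mismatch. For fixed penalty weights, convergence of block methods to critical points is studied in [14, 15]. Akiyama [1] proves global convergence of a variant on linearly independent inputs. In the related setting of predictive coding, Goemaere et al. [6] describe an exponential decay of the training signal with depth and trace it to the step size of the state updates.

Liu, Gu and Ng [9] introduced the adaptive penalty weights $\omega_l=\prod_{j>l}\|W_j\|_F^2$. Liu, Ng and Gu [10] applied them to (1.1) for FNNs and CNNs. They prove that their layer separation loss $\mathcal L_S$ bounds the cross-entropy up to a factor $O(\sqrt L)$ for tanh networks, and that their algorithms decrease it. Their FNN experiments favor the method increasingly as the depth $L$ grows. This raises the question of whether monotonicity can be improved to a guarantee of efficient training, at least on simple random data.

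A large weight $\omega_l$ makes layer $l$ move slowly, and the weights are exponentially large at orthogonal hidden layers. This observation alone gives no lower bound, because the algorithm changes its own weights. Its ridge updates shrink Frobenius norms, and a nonlinear network can pass a label through layers of rank one. Known results on norms do not exclude this escape. Golowich, Rakhlin and Shamir [7] show that a small ratio of Frobenius to spectral norm products forces a nearly rank-one layer. Jacot [8] bounds the norm needed to represent a function exactly in terms of its Jacobian, but also notes that any finite sample can be fitted through a one-dimensional bottleneck. We need a bound for every network that merely improves on guessing, including networks whose auxiliary variables contain the labels.

Our main tool is such a bound. Let $I_1(R)$ be the largest information about the label that can be kept when the first-layer output is quantized to $e^R$ values. For tanh FNNs of width $M$, uniform labels, a large polynomial sample and $\gamma\ge14L\ln J/J$, we prove that with high probability
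$$
\mathcal L_S\le\ln J-I_1(R)-\gamma\quad\Longrightarrow\quad\omega_1\ge\frac{\gamma^2}{8M}\Big(\frac R{5L}\Big)^{L-1}. \tag{1.2}
$$
The implication holds simultaneously for all parameters and auxiliary variables.

A random first layer turns a high-dimensional Gaussian mixture into weak evidence about many classes, and this evidence cannot be compressed. Once the output layer uses it, (1.2) applies with $R$ proportional to $J$. Monotonicity then prevents the algorithm from giving up this small gain, so the first layer stays near its random value. This yields the lower bound stated in the abstract (Theorem 3.6). Its square root bounds every block method that keeps the gain, and for that class we obtain a matching leading exponent when $M\asymp J$, $L\to\infty$ and $\ln L=o(\ln J)$. For CNNs, weight sharing excludes layers of low rank, and no assumption on the data is needed (Theorem 4.2). All lower bounds concern the Frobenius weights of [9, 10].

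Section 2 recalls the model and proves two basic estimates. Section 3 treats FNNs, Section 4 treats CNNs, and Section 5 discusses the scope of the results.

## 2. Preliminaries

Throughout, $\sigma=\tanh$ and $J,L\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Z\|_N=N^{-1/2}\|Z\|_F$. For $Z=[z_1\ \cdots\ z_N]$, set
$$
\mathcal L(Z)=\frac1N\sum_n\ell(z_n,y_n),\qquad \mathcal L_2(Z)=\Big(\frac1N\sum_n\ell(z_n,y_n)^2\Big)^{1/2}.
$$
The function $\ell(\cdot,y)$ is nonnegative, convex, invariant under adding multiples of $\mathbf 1$, and $\sqrt2$-Lipschitz [10, Lemma 2.1]. Hence $\mathcal L_2$ is convex and $\sqrt2$-Lipschitz in $\|\cdot\|_N$. Also $\mathcal L\le\mathcal L_2$.

The network is
$$
z_1(x)=W_1x+b_1,\qquad z_l(x)=W_l\sigma(z_{l-1}(x))+b_l,\qquad \phi(x)=W_L\sigma(z_{L-1}(x)).
$$
Let $X$, $Z_l$ and $\Phi$ have columns $x_n$, $z_l(x_n)$ and $\phi(x_n)$. A *state* $\Theta$ consists of the network parameters and auxiliary matrices $c_1,\dots,c_{L-1}$. Its residuals are
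$$
r_1=W_1X+b_1\mathbf 1^\top-c_1,\qquad r_l=W_l\sigma(c_{l-1})+b_l\mathbf 1^\top-c_l.
$$
With $\widetilde\Phi=W_L\sigma(c_{L-1})$, the loss of [10] is
$$
\mathcal L_S(\Theta)^2=\mathcal L_2(\widetilde\Phi)^2+\sum_{l=1}^{L-1}\omega_l\|r_l\|_N^2,\qquad\omega_l=\prod_{j=l+1}^L\|W_j\|_F^2. \tag{2.1}
$$
Since $\sigma$ is 1-Lipschitz, induction gives, as in [10],
$$
\|Z_l-c_l\|_N\le\sum_{i=1}^l\Big(\prod_{j=i+1}^l\|W_j\|\Big)\|r_i\|_N. \tag{2.2}
$$

We call the FNN algorithm of [10] *LySep*. It works with $S=N\mathcal L_S^2$. Each sweep begins with a gradient step in $W_L$. Then, for $l=L-1,\dots,1$, it takes a gradient step in $c_l$ and minimizes exactly over $W_l$ and then over $b_l$. We allow any step sizes that do not increase $S$.

**Definition 2.1.** A *block run* is a finite sequence of states in which each update changes one block $W_l$, $b_l$ or $c_l$. The updates are grouped into sweeps, each of which changes every block at most once. The run has *level* $\mu$ if $\mathcal L_S\le\mu$ at all its states.

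The order and the choice of updates are unrestricted, so exact global minimization over each block is included. The first lemma limits the motion of a layer with a large weight.

**Lemma 2.2.** *Suppose a block run has at most $k$ sweeps, has level $\mu$, and satisfies $\omega_l\ge\Omega>0$ at every state. Then*
$$
\|Z_l^{\rm end}-Z_l^{\rm start}\|_N\le2(k+\sqrt l)\,\mu/\sqrt\Omega.
$$
*If $l=1$ and the updates are those of LySep, the right side can be replaced by $\sqrt{2k}\,\mu/\sqrt\Omega$.*

*Proof.* At every state, $\|r_l\|_N\le\mu/\sqrt\Omega$. An update of $c_l$ changes $r_l$ by the opposite amount, so it moves $c_l$ by at most $2\mu/\sqrt\Omega$. There are at most $k$ such updates. At both ends of the run, (2.2) gives
$$
\|Z_l-c_l\|_N\le\omega_l^{-1/2}\sum_{i\le l}\sqrt{\omega_i}\,\|r_i\|_N\le\sqrt l\,\mu/\sqrt\Omega.
$$
This proves the first bound.

In LySep, $Z_1$ changes only in the least-squares updates of $W_1$ and $b_1$. By the Pythagorean theorem, such a change $\delta Z_1$ lowers $\mathcal L_S^2$ by exactly $\omega_1\|\delta Z_1\|_N^2$. Thus $\sum\|\delta Z_1\|_N^2\le\mu^2/\Omega$. Apply the Cauchy–Schwarz inequality to these at most $2k$ changes. ∎

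We will compare losses close to $\ln J$, where the factor $\sqrt L$ of [10, Theorem 3.1] is too costly. The next lemma nearly removes this factor when there are many classes, at the price of adding an output bias.

**Lemma 2.3.** *Suppose each class contains at most $\alpha N$ samples. Let $\kappa_j\ge1$ satisfy $\|W_j\|_F^2\ge\kappa_j\|W_j\|^2$ for $2\le j\le L-1$, and put*
$$
\Lambda=\sum_{i=1}^{L-1}\prod_{j=i+1}^{L-1}\kappa_j^{-1}\le L-1.
$$
*Then some $v\in\mathbb R^J$ satisfies $\mathcal L(\Phi+v\mathbf 1^\top)\le\sqrt{1+4\alpha\Lambda}\ \mathcal L_S(\Theta)$.*

*Proof.* Let $w_j$ be the norm of row $j$ of $W_L$. Let $D_n$ be the norm of column $n$ of $Z_{L-1}-c_{L-1}$, and let $D=\|Z_{L-1}-c_{L-1}\|_N$. If $W_L=0$ or $D=0$, take $v=0$. Otherwise, for any $\lambda>0$,
$$
|\Phi_{jn}-\widetilde\Phi_{jn}|\le w_jD_n\le\lambda w_j^2+D_n^2/(4\lambda).
$$
Set $v_j=-\lambda w_j^2$. Bounding the two terms of $\ell$ separately gives
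$$
\ell(\Phi_n+v,y_n)\le\ell(\widetilde\Phi_n,y_n)+2\lambda w_{y_n}^2+D_n^2/(2\lambda).
$$
The mean of $w_{y_n}^2$ is at most $\alpha\|W_L\|_F^2$. Averaging over $n$ and optimizing $\lambda$, we obtain
$$
\mathcal L(\Phi+v\mathbf 1^\top)\le\mathcal L_2(\widetilde\Phi)+2\sqrt\alpha\,\|W_L\|_FD.
$$
By (2.2), $\|W_L\|_FD\le\sqrt\Lambda\,(\sum_i\omega_i\|r_i\|_N^2)^{1/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

## 3. Fully connected neural network

In this section the inputs lie in $\mathbb R^d$ and all hidden layers have width $M$. The samples are independent copies of a pair $(x,y)$, with $y$ uniform on $\{1,\dots,J\}$. Test accuracy and mutual information refer to a fresh pair, with the state held fixed.

### 3.1. Lower bound for the adaptive weights

Write $\phi(x)=F_l(z_l(x))$. We first show that $\omega_l$ limits the number of distinguishable outputs of $F_l$. The one-layer step is the classical volume estimate for ellipsoids.

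**Lemma 3.1.** *For every $\kappa>0$, the range of $F_l$ can be covered by at most $e^{5\kappa(L-l)}$ balls of radius $(M\omega_l\kappa^{-(L-l)})^{1/2}$.*

*Proof.* Let $\|W\|_F=1$, let $s_i$ be the singular values of $W$, and put $\delta=\kappa^{-1/2}$. Project the image of the unit ball onto the left singular directions with $s_i>\delta/2$. This moves each point by at most $\delta/2$. It produces an ellipsoid $\mathcal E$ that contains the ball of radius $\delta/2$ in that subspace.

Choose a maximal $\delta/2$-separated subset of $\mathcal E$. The balls of radius $\delta/4$ around its points have disjoint interiors and lie in $\frac32\mathcal E$. Since $\ln(6u)\le5u^2$ for $u\ge1/2$, their number is at most
$$
\prod_{s_i>\delta/2}(6s_i/\delta)\le e^{5\kappa}.
$$
By scaling, any matrix $W$ maps a ball of radius $r$ into at most $e^{5\kappa}$ balls of radius $r\|W\|_F\kappa^{-1/2}$. Adding a bias and applying $\sigma$ maps a ball into a ball of the same radius. Start with the ball of radius $\sqrt M$ that contains $\sigma(z_l)$, and apply these facts to $W_{l+1},\dots,W_L$. ∎

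To pass from the sample to the distribution, we use the bounded loss
$$
\bar\ell=-\ln\big((1-1/J)e^{-\ell}+J^{-2}\big).
$$
It is the cross-entropy of a mixture of the softmax vector and the uniform distribution. It is $\sqrt2$-Lipschitz in the logits, lies in $[0,2\ln J]$, and is at most $\ell+2/J$.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. If $N\ge(LMJd)^{C_0}$, then with probability at least $0.998$ every class has at most $2N/J$ samples, and*
$$
\mathbb E\,\bar\ell(\phi(x)+v,y)\le\mathcal L(\Phi+v\mathbf 1^\top)+3/J \tag{3.1}
$$
*for all network parameters and all $v\in\mathbb R^J$.*

*Proof.* We use two standard results. First, suppose a class of sets has $p$ real parameters, and membership is decided by $T$ arithmetic operations, exponentials and comparisons. Then its VC dimension is $O(p^2T^2)$ [2, Theorem 8.14]. Second, for a class of VC dimension $V$, the expected uniform deviation of empirical probabilities is $O(\sqrt{V/N})$ [13, Theorem 8.3.23].

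The superlevel sets of $\bar\ell(\phi(x)+v,y)$ have the form $\{e^{-\ell}<t\}$, so the first result applies with $p$ and $T$ polynomial in $LMJd$. Apply the second result and Markov's inequality, and integrate over the levels in $[0,2\ln J]$. For large $C_0$, all empirical and true means of $\bar\ell$ then differ by at most $1/J$, with probability at least $0.999$. This gives (3.1). The bound on the class sizes follows from Chebyshev's inequality. ∎

For a given state, define
$$
I_l(R)=\sup\big\{I(q(z_l(x));y):\ q\text{ takes at most }e^R\text{ values}\big\}.
$$

**Theorem 3.3.** *On the event of Lemma 3.2, the following holds for every state, every $1\le l\le L-1$, every $R>0$ and every $\gamma\ge14L\ln J/J$. If $\mathcal L_S\le\ln J-I_l(R)-\gamma$, then*
$$
\omega_l\ge\frac{\gamma^2}{8M}\Big(\frac R{5(L-l)}\Big)^{L-l}.
$$

*Proof.* Take $v$ from Lemma 2.3, with $\alpha=2/J$ and all $\kappa_j=1$. By (3.1) and $\mathcal L_S\le\ln J$,
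$$
\mathbb E\,\bar\ell(\phi(x)+v,y)\le(1+4L/J)\mathcal L_S+3/J\le\mathcal L_S+\gamma/2.
$$
Apply Lemma 3.1 with $\kappa=R/(5(L-l))$, and let $r$ be the resulting radius. Let $q$ be the center nearest to $F_l(z_l(x))$, so that $q$ takes at most $e^R$ values. Any prediction based on $q$ has cross-entropy at least $H(y\mid q)=\ln J-I(q;y)$. Therefore
$$
\ln J-I_l(R)\le\mathbb E\,\bar\ell(q+v,y)\le\mathcal L_S+\gamma/2+\sqrt2\,r.
$$
Thus $M\omega_l\kappa^{-(L-l)}=r^2\ge\gamma^2/8$. ∎

The theorem assumes nothing about the size, rank or conditioning of the parameters. It can therefore be applied along a trajectory without tracking the upper layers.

### 3.2. Gaussian mixture and initialization

Fix $\varepsilon\in(0,1/200]$, and let $C$ be sufficiently large depending only on $\varepsilon$. Put $a=10\sqrt{\ln J}$ and assume
$$
L\ge3,\qquad J\ge CL\ln J,\qquad M\ge CJ,\qquad d=\lceil10a^2M\rceil,\qquad N\ge d^C. \tag{3.2}
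$$
In particular, $J$ is large and $L\le J\le M\le d$. Let $E\in\mathbb R^{d\times J}$ consist of the first $J$ columns of the identity. The data are
$$
x=aEe_y+\xi,\qquad\xi\sim\mathcal N(0,I_d)\text{ independent of }y. \tag{3.3}
$$

We use an orthogonal initialization, in the manner of [11], with a small first layer. Let $U\in\mathbb R^{M\times d}$ be Haar distributed with orthonormal rows and independent of the sample. With $\nu=d^{-10}$, set
$$
W_1=\nu U,\qquad W_2,\dots,W_{L-1}\text{ any orthogonal matrices},\qquad W_L=0,\qquad b_l=0,\qquad c_l=Z_l. \tag{3.4}
$$
At this state $\mathcal L_S=\ln J$. Let $h(x)=\sigma(z_{L-1}(x))$ be its last hidden output, and let $Q=W_{L-1}\cdots W_2$. The inequalities $|\sigma(u)|\le|u|$ and $|\sigma(u)-u|\le|u|^3$ give
$$
\|h(x)-\nu QUx\|\le L\nu^3\|x\|^3. \tag{3.5}
$$

Define $\Pi=I_J-\mathbf 1\mathbf 1^\top/J$ and $\beta=a^2M/d\in[0.09,0.1]$. Define also
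$$
\Delta=\frac dME^\top U^\top UE-I,\qquad G=a\Pi E^\top U^\top Q^\top,
$$
$$
\widehat B=\frac JN\sum_n\Pi e_{y_n}x_n^\top,\qquad\widehat G=\frac J{\nu N}\sum_n\Pi e_{y_n}h(x_n)^\top.
$$
At the state (3.4),
$$
\nabla_{W_L}\mathcal L=-\frac\nu J\widehat G,\qquad\nabla_{W_L}S=-\frac{2N\nu\ln J}J\widehat G. \tag{3.6}
$$
For $0\le t\le1$, put $T_t=(1-t)I+t(d/M)EE^\top$. Let $\phi_t$ be the network obtained from (3.4) by setting $W_1=\nu UT_t$ and $W_L=\widehat G/\nu$.

**Lemma 3.4.** *Under (3.2)–(3.4), the following hold with probability at least $0.995$.*

*(i) $\|\Delta\|\le1/10$, and hence $\|aUE\|\le1/3$.*

*(ii) The centered sample covariance of the inputs is at least $I/4$, and*
$$
\frac1N\sum_n\|x_n\|^6\le d^4,\qquad\Big\|\frac1N\sum_n\Pi e_{y_n}\Big\|\le d^{-4},\qquad\|\widehat B-a\Pi E^\top\|\le d^{-2}.
$$

*(iii) $\|\widehat G-G\|\le2d^{-2}$ and $\|\widehat G\|\le1$.*

*(iv) $\mathcal L_2(\phi_t(X))\le\ln J-1/100$ for all $t\in[0,1]$. The network $\phi_1$ has training loss at most $1$ and test accuracy at least $1-1/J$.*

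*Proof.* Each failure probability below tends to zero as $C$ grows.

For a fixed unit vector $u$ and $0<\delta<1$, we have $|\sqrt{d/M}\,\|Uu\|-1|\le\delta$ with probability at least $1-2e^{-c\delta^2M}$ [13, Lemma 5.3.2]. Apply this, with a small absolute $\delta$, to a $1/4$-net of at most $9^J$ points in the unit sphere of the range of $E$. This proves (i), since $\|aUE\|^2\le1.1\beta\le1/9$. Condition on such a $U$.

The covariance of $x$ is at least $I$. Also $\mathbb E\|x\|^6=O(d^3)$, $\mathbb E\,\Pi e_y=0$ and $\mathbb E\widehat B=a\Pi E^\top$. All the variances involved are polynomial in $d$, so Markov's and Chebyshev's inequalities give (ii). By (3.5),
$$
\|\widehat G-\widehat BU^\top Q^\top\|\le JL\nu^2d^2\le d^{-2}.
$$
Together with (ii) and $\|G\|\le1/3$, this proves (iii).

For (iv), let $\psi_t(x)=aE^\top U^\top UT_tx$. By (iii) and (3.5),
$$
\|\phi_t(x)-\Pi\psi_t(x)\|\le2d^{-2}\|T_tx\|+L\nu^2\|T_tx\|^3. \tag{3.7}
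$$
We have $\|T_t\|\le d/M\le d^{1/6}$. Thus the error (3.7) is at most $1/d$, both in root mean square over the sample and whenever $\|x\|\le2\sqrt d$.

Consider $t=0$. Given $y$, the vector $u=\psi_0(x)$ has law $\mathcal N(\Gamma e_y,\Gamma)$, where $\Gamma=\beta(I+\Delta)$. Here $\|\Gamma\|\le0.11$ and $\Gamma_{yy}\ge0.08$. Put $Y=\ell(u,y)-\ln J$. Jensen's inequality and $\sum_j|\Gamma_{jy}|\le0.11\sqrt J$ give
$$
\mathbb E[Y\mid y]\le\ln\Big(\frac1J\sum_je^{\Gamma_{jy}+\Gamma_{jj}/2}\Big)-\Gamma_{yy}\le0.055+J^{-1/2}-0.08\le-0.02.
$$
Moreover, $|Y|\le|u_y|+J^{-1}\sum_je^{|u_j|}$, so $\mathbb EY^4=O(1)$. Consequently
$$
\mathbb E\,\ell(u,y)^2\le\ln^2J-0.04\ln J+O(1).
$$
By Chebyshev's inequality, with high probability the sample mean is at most $\ln^2J-0.03\ln J$. Hence $\mathcal L_2(\psi_0(X))\le\ln J-0.015$.

Consider $t=1$, where $\psi_1(x)=a(I+\Delta)E^\top x$. For later use, let $H$ be either $I+\Delta$ or $(I+\Delta)\Pi$. Given $y$ and $j\ne y$, the variable $(e_y-e_j)^\top HE^\top x$ is Gaussian, with mean at least $0.85a$ and standard deviation at most $1.6$. Gaussian tail bounds and a union bound yield
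$$
\mathbb P\Big(\|x\|\le2\sqrt d,\ \ \min_{j\ne y}(e_y-e_j)^\top HE^\top x\ge0.4a\Big)\ge1-2J^{-2}. \tag{3.8}
$$
With (3.7), this proves the accuracy claim.

On the event in (3.8), with $H=I+\Delta$, we have $\ell(\psi_1(x),y)\le1/J$. In general this loss is at most $\ln J+2\|\psi_1(x)\|_\infty$, whose fourth moment is $O(Ja^8)$. By the Cauchy–Schwarz inequality, its second moment is $O(a^4/\sqrt J)$. Markov's inequality gives $\mathcal L_2(\psi_1(X))\le1/2$ with high probability.

Finally, $\psi_t$ is affine in $t$. Convexity of $\mathcal L_2$ and (3.7) give the loss bounds in (iv). ∎

We next show that, near its initial value, the first layer retains little information and that compression destroys most of it. The argument follows the pattern of lower bounds for finding a biased coordinate under information constraints, as in Shamir [12].

**Lemma 3.5.** *Suppose $\|aUE\|\le1/3$ and*
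$$
\|W_1-\nu U\|\le\nu/(3a). \tag{3.9}
$$
*Then $I(z_1(x);y)\le1/2$, every classifier based on $z_1(x)$ has test accuracy at most $\sqrt{e/J}$, and $I_1(R)\le37\sqrt{R/J}$ for all $R>0$.*

*Proof.* The least singular value of $W_1$ is at least $2\nu/3$, and $\|W_1E\|\le2\nu/(3a)$. Let the rows of $V$ be an orthonormal basis of the row space of $W_1$. Then $A=aVE$ satisfies $\|A\|\le1$, and $z_1(x)$ is a function of $Vx$.

Given $y$, the vector $Vx$ has the same law as $A\zeta+\zeta'$, where $\zeta\sim\mathcal N(e_y,I_J)$ and $\zeta'\sim\mathcal N(0,I-AA^\top)$ are independent. It therefore suffices to consider randomized functions $q$ of $\zeta$.

Let $\mathbb P_j$ be the joint law of $(\zeta,q)$ when $\zeta$ has mean $e_j$, and let $\mathbb P_0$ be the law when it has mean zero. The likelihood ratio is $\rho_j=e^{\zeta_j-1/2}$. It satisfies
$$
\mathbb E_0\rho_j^2=e,\qquad m_4:=\mathbb E_0(\rho_j-1)^4=e^6-4e^3+6e-3<337.
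$$
The first two claims follow from
$$
I(\zeta;y)\le\frac1J\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\frac12,\qquad
\frac1J\sum_j\mathbb P_j(q=j)\le\frac1J\sum_j\sqrt{e\,\mathbb P_0(q=j)}\le\sqrt{e/J}.
$$

Now let $q$ take at most $e^R$ values, and put $\bar\rho_j=\mathbb E_0[\rho_j\mid q]$. Relative entropy is bounded by the $\chi^2$ divergence, so
$$
I(q;y)\le\frac1J\sum_j\mathbb E_0(\bar\rho_j-1)^2.
$$
For probability densities $p,p'$, the Cauchy–Schwarz inequality and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ give
$$
\Big|\int f\,(p-p')\Big|^2\le2\,\mathrm{KL}(p\|p')\int f^2\,(p+p').
$$
Take $f=(\bar\rho_j-1)(\rho_j-1)$. Let $p$ be the law of $(\zeta_j,q)$ under $\mathbb P_0$, and let $p'$ be the product of its marginals. The two means of $f$ are $\mathbb E_0(\bar\rho_j-1)^2$ and $0$. Both second moments are at most $m_4$, by the Cauchy–Schwarz and Jensen inequalities. Hence
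$$
\mathbb E_0(\bar\rho_j-1)^2\le2\sqrt{m_4\,\iota_j}\le37\sqrt{\iota_j},
$$
where $\iota_j$ is the mutual information of $\zeta_j$ and $q$ under $\mathbb P_0$. The coordinates of $\zeta$ are independent under $\mathbb P_0$, so $\sum_j\iota_j$ is at most the entropy of $q$, which is at most $R$. Averaging over $j$ proves the last claim. ∎

### 3.3. Analysis

We can now prove the main lower bound.

**Theorem 3.6.** *Assume (3.2)–(3.4), and set*
$$
k_*=d^{-22}\Big(\frac J{CL}\Big)^{L-1}.
$$
*With probability at least $0.99$ over the sample and $U$, the bounds*
$$
\mathcal L(\Phi)\ge\ln J-1,\qquad\text{test accuracy}\le2/\sqrt J \tag{3.10}
$$
*hold in both of the following cases.*

*(i) They hold throughout the first $k_*$ sweeps of every LySep run from (3.4) whose first update lowers $\mathcal L_S$ by at least $\varepsilon$. An exact line search in that update meets this condition.*

*(ii) They hold throughout the first $\sqrt{k_*}$ sweeps of every block run of level $\ln J-\varepsilon$ whose first state has $W_1=\nu U$.*

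*Proof.* Work on the events of Lemmas 3.2 and 3.4. By Lemma 3.5 and (3.1), every state satisfying (3.9) has
$$
\mathcal L(\Phi)\ge\mathbb E\,\bar\ell(\phi(x),y)-3/J\ge\ln J-1/2-3/J,
$$
and has test accuracy at most $\sqrt{e/J}$. Such a state satisfies (3.10). It remains to bound the time needed to violate (3.9).

In case (i), discard the initial state, which satisfies (3.9). In both cases we then have a run of level $\ln J-\varepsilon$ that starts with $W_1=\nu U$. Put $\gamma=\varepsilon/2$ and $R=J(\gamma/37)^2$. While (3.9) holds, Lemma 3.5 gives $I_1(R)\le\gamma$. For $C\ge5(37/\gamma)^2$, Theorem 3.3 applies and gives
$$
\omega_1\ge\Omega:=\frac{\gamma^2}{8M}\Big(\frac J{CL}\Big)^{L-1}.
$$

Suppose (3.9) first fails during sweep $k$, and stop the run at that state. The last update changed only $W_1$, which does not occur in $\omega_1$. Thus $\omega_1\ge\Omega$ at every state of the stopped run. Whatever the change in $b_1$, the covariance bound of Lemma 3.4 gives
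$$
\|Z_1^{\rm end}-Z_1^{\rm start}\|_N\ge\tfrac12\|W_1^{\rm end}-\nu U\|_F>\nu/(6a).
$$
By Lemma 2.2, the left side is at most $\sqrt{2k}\ln J/\sqrt\Omega$ in case (i), and at most $4k\ln J/\sqrt\Omega$ in case (ii). Therefore $k$ in case (i), and $k^2$ in case (ii), exceeds
$$
\frac{\nu^2\Omega}{576a^2\ln^2J}=\frac{d^{-20}\gamma^2}{4608\,a^2M\ln^2J}\Big(\frac J{CL}\Big)^{L-1}\ge k_*.
$$
The last step uses $a^2M\le d$ and $4608\ln^2J\le\gamma^2d$.

Finally, by (3.6), the ray searched in the first update contains $W_L=\widehat G/\nu$. All residuals vanish along this ray. Lemma 3.4(iv), with $t=0$, shows that an exact line search gains at least $1/100$. ∎

For example, take $J=L^2$, $M=\lceil CJ\rceil$ and $N=\lceil d^C\rceil$. All sizes are then polynomial in $L$, while $k_*=L^{(1-o(1))L}$.

**Remark 3.7.** The condition on the first update also covers backtracking, apart from steps close to the rejection boundary. The gain $\ln J-\mathcal L_S$ is concave in the first step size $\tau$. It vanishes at $0$ and is at least $1/100$ at $\tau_1=J/(2N\nu^2\ln J)\le1$. Let $\tau_*\le\infty$ be the supremum of the steps with nonnegative gain. For $0<\delta\le1/2$, concavity shows that every $\tau\in[\delta\tau_1,(1-\delta)\tau_*]$ gains at least $\delta/100$.

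The rule of [10], with a trial step at least $1$ and a shrinking factor at least $\delta$, returns $\tau\ge\delta\tau_1$. Thus Theorem 3.6 applies with $\varepsilon=\delta/100$ unless the accepted step exceeds $(1-\delta)\tau_*$.

The next result shows that the same instance is easy for backpropagation. It also gives an upper bound for block runs.

**Theorem 3.8.** *Under (3.2)–(3.4), the following hold on the event of Theorem 3.6.*

*(i) Gradient descent on (1.1), applied to all network parameters with step size $Jd$ and started from (3.4), has test accuracy at least $1-1/J$ after two steps.*

*(ii) Some block run of level $\ln J-\varepsilon$, starting with $W_1=\nu U$, reaches training loss at most $1$ and test accuracy at least $1-1/J$ in $\lceil dM^{L/2}\rceil$ sweeps.*

*Proof.* Here $O(\cdot)$ bounds a vector or matrix norm, with an absolute constant.

(i) Since $W_L=0$ initially, the first step changes only $W_L$. By (3.6), it gives $W_L=d\nu\widehat G$. The logits at $x_n$ now have norm at most $d\nu^2\|x_n\|$. Hence
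$$
g_n:=e_{y_n}-\operatorname{softmax}(\phi(x_n))=\Pi e_{y_n}+O(d\nu^2\|x_n\|),\qquad\|g_n\|\le\sqrt2.
$$
The matrices $D_i=\operatorname{diag}\sigma'(z_i(x_n))$ satisfy $\|D_i\|\le1$ and $\|D_i-I\|\le\nu^2\|x_n\|^2$. The negative gradient of the $n$th loss with respect to $z_l$ is therefore
$$
d\nu\,D_lW_{l+1}^\top\cdots W_{L-1}^\top D_{L-1}\widehat G^\top g_n
=d\nu\Big[W_{l+1}^\top\cdots W_{L-1}^\top\widehat G^\top\Pi e_{y_n}+O\big(d\nu^2(1+\|x_n\|^2)\big)\Big],
$$
and its norm is at most $\sqrt2\,d\nu$. Average over $n$, using Lemma 3.4(ii) and $Jd\le d^2$. The parameters after the second step satisfy
$$
W_1'=\nu U+d^2\nu\,Q^\top\widehat G^\top\widehat B+O(d^6\nu^3),\qquad W_L'=2d\nu\widehat G+O(d^5\nu^3),
$$
$$
W_l'=W_l+O(d^4\nu^2)\quad(1<l<L),\qquad b_l'=O(\nu/d).
$$

Let $\|x\|\le2\sqrt d$. Since $\|\widehat B\|=O(a)=O(\sqrt d)$, all preactivations of the new network are $O(d^3\nu)$. At each layer, the bias, the remainder in the weight and the nonlinearity together contribute an error $O(\nu/d)$. The last hidden output is thus $d^2\nu\,\widehat G^\top\widehat Bx+O(\sqrt d\,\nu)$.

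Using Lemma 3.4 and $GG^\top=\beta\Pi(I+\Delta)\Pi$, we find that the new network $\phi'$ satisfies
$$
\frac{\phi'(x)}{2d^3\nu^2}=\widehat G\widehat G^\top\widehat Bx+O(d^{-3/2})=a\beta\,\Pi(I+\Delta)\Pi E^\top x+O(1/d).
$$
Apply (3.8) with $H=(I+\Delta)\Pi$. With probability at least $1-1/J$, coordinate $y$ of this vector exceeds every other coordinate by at least $0.4a^2\beta-O(1/d)>0$.

(ii) Let $k=\lceil dM^{L/2}\rceil$, and start from $\phi_0$ with $c_l=Z_l$. In sweep $i$, set $W_1=\nu UT_{i/k}$. Then replace $c_1,\dots,c_{L-1}$, in this order, by their new forward values.

At every state, $\widetilde\Phi=\phi_t(X)$ for some $t$, and at most one residual is nonzero. That residual is the difference of two successive values of $Z_l$. The hidden layers are 1-Lipschitz, so its $\|\cdot\|_N$ norm is at most
$$
\nu\|T_1-T_0\|\,\|X\|_N/k\le\nu d/k.
$$
Its weight is at most $M^{L-2}\|\widehat G\|_F^2/\nu^2\le M^{L-1}/\nu^2$. The penalty in (2.1) is therefore at most $1/M$. By Lemma 3.4(iv),
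$$
\mathcal L_S\le\ln J-1/100+M^{-1/2}\le\ln J-\varepsilon
$$
throughout the run. The run ends at $\phi_1$. ∎

Suppose $M=O(J)$, $L\to\infty$ and $\ln L=o(\ln J)$. Among the block runs of Theorem 3.6(ii), the least number of sweeps needed to reach accuracy $1-1/J$ is then $J^{(1/2+o(1))L}$. The proof also shows that no loss barrier causes this delay, since a straight segment in $W_1$ leads to a good network. The delay comes from the tiny steps that separate updates of $W_1$ and $c_1$ must take.

## 4. Convolutional neural network

The CNN of [10] has $L_1$ convolutional layers $K_l$, fixed pooling matrices $P_l$, and $L_2\ge2$ fully connected layers $\hat W_l$. Its layer separation loss is (2.1), with $L=L_1+L_2$ and
$$
W_1=K_1,\quad W_l=K_lP_{l-1}\ \ (2\le l\le L_1),\quad W_{L_1+1}=\hat W_1P_{L_1},\quad W_{L_1+l}=\hat W_l\ \ (2\le l\le L_2).
$$
States are now restricted to this architecture, and Algorithm 2 of [10] produces block runs. Let $M_l$ be the dimension of $z_l$. The training set in this section is arbitrary.

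### 4.1. Adaptive weights under weight sharing

We allow any number of channels, with $s\times s$ kernels and zero padding or no padding. Let $p_l$ be the least number of times that a kernel coefficient occurs in $K_l$. We assume that each $P_lP_l^\top$ is a positive multiple of the identity. This covers nonoverlapping average pooling and the absence of pooling.

The spectral norm estimate in the next proof is standard; see [4].

**Lemma 4.1.** *For $2\le l\le L_1$, every kernel satisfies $\|W_l\|_F^2\ge(p_l/s^2)\|W_l\|^2$.*

*Proof.* Let $w$ be the Euclidean norm of the kernel, so that $\|K_l\|_F^2\ge p_lw^2$. The output at one position has norm at most $w$ times the norm of its input patch. Each input entry belongs to at most $s^2$ patches, so $\|K_l\|^2\le s^2w^2$. Multiplication by $P_{l-1}$ scales both norms by the same factor. ∎

### 4.2. Analysis

For $l\le L_1$, define
$$
\mu_l=\inf\{\mathcal L_S(\Theta):W_{l+1}=0\}\le\ln J.
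$$
This is the best loss available when the network is cut above layer $l$. It depends on the labels and the architecture, but not on the inputs.

**Theorem 4.2.** *Suppose $p_j\ge\kappa s^2$ for $2\le j\le L_1$, where $\kappa\ge2$. Let $1\le l\le L_1$ and $\gamma>0$. On every training set, every block run of level $\mu_l-\gamma$ with at most $k$ sweeps satisfies*
$$
\frac{\|Z_l^{\rm end}-Z_l^{\rm start}\|_F}{\sqrt{NM_l}}\le\frac{3\ln J}\gamma\,(k+\sqrt l)\,\kappa^{-(L_1-l)/2}. \tag{4.1}
$$
*The threshold is sharp: at every level above $\mu_l$, some run of one sweep makes the left side arbitrarily large. If the classes have equal sizes, then*
$$
\mu_l\ge\frac{\ln J}{\sqrt{1+4(L_2+1)/J}}. \tag{4.2}
$$

*Proof.* Given a state $\Theta$, construct $\Theta'$ as follows. Set $W_{l+1}=0$, and redefine $c_{l+1},\dots,c_{L-1}$ in order so that their residuals keep their old values. The penalties with index at most $l$ vanish, and the others are unchanged. Since $\|\sigma(c_l)\|_N\le\sqrt{M_l}$,
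$$
\|\widetilde\Phi'-\widetilde\Phi\|_N\le\sqrt{M_l}\prod_{j>l}\|W_j\|.
$$
It follows that
$$
\mu_l\le\mathcal L_S(\Theta')\le\mathcal L_S(\Theta)+\sqrt{2M_l}\prod_{j>l}\|W_j\|.
$$
At level $\mu_l-\gamma$, the product is therefore at least $\gamma/\sqrt{2M_l}$. Lemma 4.1 gives $\omega_l\ge\kappa^{L_1-l}\gamma^2/(2M_l)$, and Lemma 2.2 gives (4.1).

At any level above $\mu_l$, there is a state with $W_{l+1}=0$. At that state, $b_l$ can be changed arbitrarily without changing $\mathcal L_S$. This proves sharpness.

Finally, $W_{l+1}=0$ makes the network output constant. For equal class sizes, $\mathcal L(\Phi+v\mathbf 1^\top)\ge\ln J$ for every $v$. Apply Lemma 2.3 with $\alpha=1/J$, taking $\kappa_j=\kappa$ in the convolutional layers and $\kappa_j=1$ elsewhere. Then $\Lambda\le L_2+\sum_{i\ge1}\kappa^{-i}\le L_2+1$, which proves (4.2). ∎

A monotone run satisfies (4.1) from the first time its loss reaches $\mu_l-\gamma$, regardless of initialization. For fixed $J$ and $\gamma$, a subsequent motion of constant size in $k$ sweeps requires $L_1-l\le2\log_\kappa(k+\sqrt l)+O(1)$.

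The constants are effective at ordinary sizes. Take ten equally frequent classes, $28\times28$ feature maps, zero-padded $3\times3$ kernels of stride one, no pooling, $L_1=9$ and $L_2=2$. Then $\kappa=27^2/9=81$ and $\mu_1>1.55$. Once $\mathcal L_S\le1$, the next $10^4$ sweeps change the first-layer preactivations by less than $0.003$ in root mean square, whatever the images are.

## 5. Conclusion

We have shown that the Frobenius weights of layer separation can freeze the lower layers as soon as the network begins to use its input. For FNNs, this happens when the useful information cannot be compressed. It gives a superexponential lower bound in the depth, from random initialization, on a mixture that gradient descent classifies in two steps. For CNNs with large feature maps, weight sharing has the same effect on every data set below a sharp loss threshold.

The FNN theorem is asymptotic, and its constants have not been optimized. It requires many classes, a large sample and a constant gain in the first update. Its comparison with gradient descent concerns test accuracy. The results do not contradict the experiments of [10], which use binary FNN tasks and at most four convolutional layers. It remains open whether the FNN lower bound holds for arbitrarily small first steps, and whether spectral norm weights admit a polynomial-time guarantee on the same mixture.

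## References

[1] S. Akiyama, *Block coordinate descent for neural networks provably finds global minima*, NeurIPS, 2025. arXiv:2510.22667.

[2] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[3] M. Á. Carreira-Perpiñán and W. Wang, *Distributed optimization of deeply nested systems*, AISTATS, 2014. arXiv:1212.5921.

[4] M. Cisse, P. Bojanowski, E. Grave, Y. Dauphin and N. Usunier, *Parseval networks: Improving robustness to adversarial examples*, ICML, 2017.

[5] A. Damian, J. D. Lee and M. Soltanolkotabi, *Neural networks can learn representations with gradient descent*, COLT, 2022. (Earlier use of a large gradient step to learn first-layer features, the idea behind Theorem 3.8(i).)

[6] C. Goemaere, G. Oliviers, R. Bogacz and T. Demeester, *ePC: Fast and deep predictive coding in digital simulation*, ICML, 2026. arXiv:2505.20137.

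[7] N. Golowich, A. Rakhlin and O. Shamir, *Size-independent sample complexity of neural networks*, COLT, 2018. arXiv:1712.06541.

[8] A. Jacot, *Implicit bias of large depth networks: a notion of rank for nonlinear functions*, ICLR, 2023. arXiv:2209.15055.

[9] Y. Liu, Y. Gu and M. K. Ng, *Deep learning optimization using self-adaptive weighted auxiliary variables*, arXiv:2504.21501, 2025.

[10] Y. Liu, M. K. Ng and Y. Gu, *A layer separation optimization framework for cross-entropy training in deep learning*, arXiv:2604.23225, 2026.

[11] A. M. Saxe, J. L. McClelland and S. Ganguli, *Exact solutions to the nonlinear dynamics of learning in deep linear neural networks*, ICLR, 2014.

[12] O. Shamir, *Fundamental limits of online and distributed algorithms for statistical learning and estimation*, NIPS, 2014.

[13] R. Vershynin, *High-Dimensional Probability*, first edition, Cambridge University Press, 2018.

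[14] J. Xu, C. Bao and W. Xing, *Convergence rates of training deep neural networks via alternating minimization methods*, arXiv:2208.14318, 2022.

[15] J. Zeng, T. T.-K. Lau, S. Lin and Y. Yao, *Global convergence of block coordinate descent in deep learning*, ICML, 2019. arXiv:1803.00225.
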